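\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\x}{\mathsf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\np}{\mathsf{n}_+}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
{\Large\sc Counting a Growing Number of Spikes, Possibly Equal:\\
Sharp Conditions for Eigenvalue-Gap Estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
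\end{center}
\bigskip

{\bf Abstract.} The estimator of Passemier and Yao counts the spikes of a large covariance matrix by stopping at the first gap between sample eigenvalues that is below a threshold $d_n$. It is known to be consistent for a fixed set of spikes in white noise. We allow a growing number $q$ of spikes with arbitrary multiplicities, a vanishing distance $\eps$ to the phase transition, and Gaussian noise with unknown covariance. We prove that the estimator is uniformly consistent if and only if $n^{-2/3}\ll d_n\ll q^{-1}\sqrt{\eps/n}$, and we compute its limiting error probability at the upper boundary. We also find the exact condition for the rule that waits for $k$ consecutive small gaps. Finally, a rule with an index-dependent threshold is shown to count $o(n\eps^3)$ spikes.

\section{Introduction}

In the spiked population model of Johnstone \cite{Joh}, a few eigenvalues of a large covariance matrix stand above the others. They represent the sources in array processing and the factors in factor analysis. We study the model in the form
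\begin{equation}\label{model}
\x_i=\mathsf{A}f_i+e_i\in\R^p,\qquad 1\le i\le n .
\end{equation}
The matrix $\mathsf{A}$ is $p\times q_0$ and has rank $q_0$. The factors $f_i$ are i.i.d., with independent coordinates of mean zero and variance one. The noise vectors $e_i$ are i.i.d.\ centered Gaussian and independent of the factors. Their covariance is block diagonal: it is $\sigma^2\I$ on the range of $\mathsf{A}$, and an unknown matrix $\mathsf{T}\succeq\sigma^2\I$ on the orthogonal complement.

The spectrum of the population covariance thus consists of the \emph{spikes} $\ell_1\ge\dots\ge\ell_{q_0}$, which are the eigenvalues of $\mathsf{A}^\top\mathsf{A}+\sigma^2\I$, and of the eigenvalues $t_1\ge\dots\ge t_{p-q_0}$ of $\mathsf{T}$. White noise, $\mathsf{T}=\sigma^2\I$, gives the model of Passemier \& Yao \cite{PY14}. Gaussian factors and a general $\mathsf{T}$ give the generalized spiked model \cite{BY12} for Gaussian data.

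We want to estimate $q_0$ when $p$ is proportional to $n$. A spike then produces an outlying sample eigenvalue only if it exceeds a critical value \cite{BBP,BS}. Existing methods use sequential tests \cite{KN}, information criteria \cite{BCF,CMC,HZGZ}, an estimate of the noise edge \cite{CHP,KML,DHX}, or differences and ratios of eigenvalues \cite{Ona,PY12,PY14,ZZ}.

The estimator of \cite{PY12,PY14} needs no knowledge of the noise edge, since it only looks for the first small gap. Its difficulty is that equal spikes also produce small gaps. The main theorem of \cite{PY14} shows that a suitable threshold separates the two kinds of gaps when the spikes and their number are fixed. The proof rests on a central limit theorem of fixed dimension. It does not tell how many equal spikes the estimator tolerates, how weak they may be, or whether the conditions on the threshold are needed. This paper answers these three questions.

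Section~\ref{results} states the necessary and sufficient condition. Section~\ref{choice} gives the limiting misestimation rate. Section~\ref{comp} presents a modified rule and compares the results with the literature. All proofs are in the appendix.

\section{Main results}\label{results}

Let $\lambda_{n,1}\ge\dots\ge\lambda_{n,p}$ be the eigenvalues of $\mathsf{S}_n=n^{-1}\sum_i\x_i\x_i^\top$. Put $\lambda_{n,j}=0$ for $j>p$, and $\delta_{n,j}=\lambda_{n,j}-\lambda_{n,j+1}$. For a threshold $d_n>0$ and a fixed integer $k\ge1$, define
\begin{equation}\label{estimator}
\hat q_n^{(k)}=\min\{j\ge0:\ \delta_{n,j+1}<d_n,\ \dots,\ \delta_{n,j+k}<d_n\}.
\end{equation}

\subsection{Previous work: a fixed set of spikes}

Passemier and Yao \cite{PY14} consider $k=1$ and $k=2$. They restrict $j$ to $\{1,\dots,s\}$ with $s>q_0\ge1$, which changes nothing on the event that \eqref{estimator} is correct. They assume white noise, $p/n\to c>0$, symmetric sub-exponential entries, and a fixed number of fixed spikes above $\sigma^2(1+\sqrt c)$. They prove consistency when
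\begin{equation}\label{old}
n^{2/3}d_n\to\infty\qquad\text{and}\qquad d_n=o(n^{-1/2}).
\end{equation}
They prefer $k=2$ in practice, but their theory gives the same condition for both rules.

\subsection{Estimation with a growing number of spikes}

From now on $q_0$, $\mathsf{A}$, $\mathsf{T}$ and the law of the factors may depend on $n$. For $\ell>t_1$ let
\[
\phi(\ell)=\ell+\frac{\ell}{n}\sum_{i=1}^{p-q_0}\frac{t_i}{\ell-t_i}.
\]
The \emph{critical value} $\ell_*$ is the unique zero of $\phi'$ in $(t_1,\infty)$, and $b=\phi(\ell_*)$ is the edge of the noise spectrum. For white noise, $\ell_*=\sigma^2(1+\sqrt{(p-q_0)/n})$.

\begin{assumption}\label{hyp}
The level $\sigma^2>0$ is fixed, $p/n\to c\in(0,\infty)$, and $q_0\le\min(n,p)/2$. For a fixed $C_0>\max(3,\sqrt{2/c})$, the coordinates of $f_i$ have fourth moments at most $C_0$, and
\[
t_1\le C_0\sigma^2,\qquad \ell_*-t_1\ge\sigma^2/C_0 .
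\]
\end{assumption}

The last inequality is the usual regularity condition on the noise edge \cite{EK}. White noise satisfies it for large $n$. For $Q\le\min(n,p)/2$ and $0<\eps\le1$, let $\mathcal P_n(Q,\eps)$ be the class of models \eqref{model} that satisfy Assumption~\ref{hyp} and
\[
0\le q_0\le Q,\qquad \ell_j\ge(1+\eps)\ell_*\quad\text{for all }j\le q_0 .
\]
The spikes may be equal, arbitrarily close, or arbitrarily large.

\begin{theorem}\label{main}
Fix $k\ge1$ and put
\[
\gamma_k=\frac12+\frac{2}{k(k+3)} .
\]
Let $k+1\le Q_n\le\min(n,p)/2$ and $0<\eps_n\le1$ be any sequences. Then
\[
\sup_{\PP\in\mathcal P_n(Q_n,\eps_n)}\PP\big(\hat q_n^{(k)}\ne q_0\big)\longrightarrow0
\]
if and only if
\begin{equation}\label{new}
n^{2/3}d_n\to\infty\qquad\text{and}\qquad d_n=o\big(\sqrt{\eps_n/n}\;Q_n^{-\gamma_k}\big).
\end{equation}
Condition \eqref{new} remains necessary if the class is restricted to Gaussian data with white noise and equal spikes.
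\end{theorem}

For constant $Q_n$ and $\eps_n$, condition \eqref{new} is \eqref{old}. So Theorem~\ref{main} contains the theorem of \cite{PY14} and its converse. The fourth moment is used only in Lemma~\ref{sep}, to bound the smallest eigenvalue of a $q_0\times q_0$ sample covariance matrix. If the spikes and the law of the factors are fixed, the law of large numbers gives that bound. The symmetry and tail assumption of \cite{PY14} can therefore be deleted.

A threshold satisfying \eqref{new} exists exactly when $Q_n=o\big((n\eps_n^3)^{1/(6\gamma_k)}\big)$. The exponents are as follows.
\[
\begin{array}{c|cccc}
k&1&2&3&k\to\infty\\ \hline
\gamma_k&1&7/10&11/18&1/2\\
1/(6\gamma_k)&1/6&5/21&3/11&1/3
\end{array}
\]
Waiting for a second small gap thus raises the number of spikes that can be counted by a power of $n$. When $Q_n$ is bounded, every margin $\eps_n\gg n^{-1/3}$ is allowed.

The exponent has a simple meaning. A spike of multiplicity $q$ gives $q$ sample eigenvalues with typical spacing $\sqrt{\eps/(nq)}$. Because eigenvalues repel, $k$ given consecutive gaps are all below $d$ with probability of order $(d\sqrt{nq/\eps})^{k(k+3)/2}$. There are about $q$ places where this can occur. The main step of the proof shows that no other arrangement of the spikes is worse.

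\section{On the choice of $d_n$: the limiting misestimation rate}\label{choice}

The threshold recommended in \cite{PY14} is $d_n=Cn^{-2/3}\sqrt{2\log\log n}$. With this choice and a fixed margin, Theorem~\ref{main} gives uniform consistency exactly when
\[
Q_n=o\big(n^{1/6}(\log\log n)^{-1/2}\big)\ \text{ for }k=1,\qquad
Q_n=o\big(n^{5/21}(\log\log n)^{-5/7}\big)\ \text{ for }k=2 .
\]
The next result describes what happens outside the range \eqref{new}. As in \cite{PY14}, the spikes take $K$ distinct values, but their multiplicities may now grow.

\begin{theorem}\label{rate}
Suppose that Assumption~\ref{hyp} holds and the factors are Gaussian. Fix $\theta_1>\dots>\theta_K\ge1$ and let $0<\eps_n\le1$. Let the spikes take the values $\ell_{(a)}=(1+\theta_a\eps_n)\ell_*$ with multiplicities $n_a\ge1$, $1\le a\le K$. Assume that $q_0=o(n^{1/3}\eps_n)$ and $n^{2/3}d_n\to\infty$.
\begin{enumerate}
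\item[(i)] Let $\max_an_a\ge k+1$. If $d_n\sqrt{n/\eps_n}\,q_0^{\gamma_k}$ is bounded away from zero, then $\liminf\PP(\hat q_n^{(k)}<q_0)>0$. If it tends to infinity, then $\PP(\hat q_n^{(k)}<q_0)\to1$.
\item[(ii)] If $q_0\to\infty$, then
\[
\PP\big(\hat q_n^{(1)}=q_0\big)=\exp\Big(-\frac{nd_n^2}{16}\sum_{a=1}^K\frac{n_a^2}{\ell_{(a)}^2\,\phi'(\ell_{(a)})}\Big)+o(1).
\]
\end{enumerate}
\end{theorem}

\section{A modified rule and comparison with other methods}\label{comp}

\subsection{An index-dependent threshold}

By Theorem~\ref{main}, no rule \eqref{estimator} can count $n^{1/3}$ spikes uniformly. To go further we look for the last large gap, an idea due to Onatski \cite{Ona}, and we let the threshold grow with the index:
\[
\tilde q_n=\max\{j\ge1:\ \delta_{n,j}\ge j^{2/3}d_n\},\qquad\max\emptyset=0 .
\]
This rule needs neither a preliminary bound on $q_0$ nor an estimate of $b$.

\begin{theorem}\label{last}
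Let $1\le Q_n\le\min(n,p)/2$ and $0<\eps_n\le1$. If $n^{2/3}d_n\to\infty$ and $d_n=o(\eps_n^2Q_n^{-2/3})$, then
\[
\sup_{\PP\in\mathcal P_n(Q_n,\eps_n)}\PP(\tilde q_n\ne q_0)\longrightarrow0 .
\]
Such a threshold exists whenever $Q_n=o(n\eps_n^3)$.
\end{theorem}

\subsection{Comparison}

Several authors allow $q_0$ to grow. Onatski \cite{Ona} and Cai, Han \& Pan \cite{CHP} require the spikes to diverge, the latter with $q_0=o(n^{1/6})$. Zeng \& Zhu \cite{ZZ} treat a diverging order with ridge ratios. Hu, Zhang, Guo \& Zhu \cite{HZGZ} allow bounded spikes and a general bulk, with at most $q_0=o(n^{1/3})$. Their limit law for equal spikes assumes finite multiplicities.

Other authors let the margin vanish and keep $q_0$ fixed. Ke, Ma \& Lin \cite{KML} reach margins $\gg n^{-1/3}$ for white noise. Ding, Hu \& Xie \cite{DHX} allow equal spikes and an unknown bulk, with margins polynomially larger than $n^{-1/6}$.

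With an unknown bulk, Theorem~\ref{last} covers $q_0=o(n)$ at a fixed margin, margins $\gg n^{-1/3}$ at fixed $q_0$, and the range $q_0=o(n\eps_n^3)$ between these two. We know of no earlier necessary condition or limiting error formula for the rules \eqref{estimator}. On the other hand, several of the works above allow non-Gaussian noise, which we do not treat.

\section{Concluding remarks}

We have determined which thresholds make the gap estimators of \cite{PY14} uniformly consistent, in terms of the number of spikes and their distance to the phase transition. Equal spikes are the least favorable case. The necessary conditions concern the rules \eqref{estimator} and are not lower bounds for all estimators, as Theorem~\ref{last} shows. The results are asymptotic and we report no simulations. In practice the constant in $d_n$ must still be calibrated to the scale of the noise.

\appendix
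\section{Auxiliary results}

\subsection{Notation and results from the literature}

By scaling we take $\sigma^2=1$. We write $q,\eps,\lambda_j,\delta_j$ for $q_0,\eps_n,\lambda_{n,j},\delta_{n,j}$, and we put
\[
N=n\eps^3,\qquad D=k(k+3)/2,\qquad\text{so that }\gamma_k=1/2+1/D .
\]
Uniform statements are proved along an arbitrary sequence of models in the class. The abbreviation w.h.p.\ means with probability tending to one. The positive constants $C$ and $\kappa$ do not depend on $n$ and may change from line to line. For matrices, $\OP$ and $\oP$ refer to the operator norm $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm.

Let $X=n^{-1/2}(\x_1,\dots,\x_n)$. In a population eigenbasis, $X$ consists of a $q\times n$ block $X_1$ and of rows $y_i\sim\mathcal N(0,t_i\I_n/n)$, which are independent of each other and of $X_1$. Hence
\[
X^\top X=B+X_1^\top X_1,\qquad B=\sum_iy_iy_i^\top .
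\]
Let $\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $B$, and $\beta_j=0$ for $j>n$. Weyl's inequalities give
\begin{equation}\label{weyl}
\lambda_{q+j}\le\beta_j\le\lambda_j,\qquad j\ge1 .
\end{equation}
Put $R(z)=(z-B)^{-1}$, $g(z)=n^{-1}\tr R(z)$ and $g_2(z)=n^{-1}\tr R(z)^2$.

Let $m(z)=\int(z-x)^{-1}\nu(dx)$, where $\nu$ is the Marchenko--Pastur law associated with $B$. The support of $\nu$ has right endpoint $b$. Moreover $\phi(1/m(z))=z$ for $\im z>0$, and $m(\phi(\ell))=1/\ell$ for $\ell>\ell_*$ \cite{SC}. Assumption~\ref{hyp} gives $\ell_*\asymp1$ and $\phi''\asymp1$ on $[\ell_*,C]$. Therefore
\begin{equation}\label{scales}
\ell-\ell_*\asymp\eps\quad\Longrightarrow\quad\phi'(\ell)\asymp\eps,\qquad\phi(\ell)-b\asymp\eps^2 .
\end{equation}

A GOE matrix $W$ is normalized to have off-diagonal variance $1$ and diagonal variance $2$. Its eigenvalues are $\mu_1(W)\ge\mu_2(W)\ge\cdots$.

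\begin{proposition}[\cite{BPZ,LS,KY}]\label{edge}
Suppose that Assumption~\ref{hyp} holds.
\begin{enumerate}
\item[(a)] There are $a_n\asymp1$ such that, for fixed $i$, the vector $a_nn^{2/3}(\beta_j-b)_{j\le i}$ converges in law to the $i$ largest points $(\mathfrak a_j)_{j\le i}$ of the GOE edge process.
\item[(b)] There is $r_0>0$ such that, uniformly for $|z-b|\le r_0$ and $\im z\ge n^{-2/3}$, we have $|m(z)-1/\ell_*|\le C|z-b|^{1/2}$ and
\[
\PP\big(|g(z)-m(z)|>n^{\theta}/(n\im z)\big)=O(n^{-M})\qquad\text{for all }\theta,M>0 .
\]
Also $g(z)-m(z)=\oP(1)$ when $z$ is bounded and $\im z$ is bounded below.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{conc}
\begin{enumerate}
\item[(a)] \emph{(\cite{Oli})} Let $w_1,\dots,w_n\in\R^q$ be i.i.d.\ with $\E w_1w_1^\top=\I$ and $\E(u^\top w_1)^4\le C_0$ for all unit vectors $u$. The smallest eigenvalue of $n^{-1}\sum w_iw_i^\top$ is at least $1-\OP(\sqrt{q/n})$.
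\item[(b)] Let $G$ be a $q\times n$ standard Gaussian matrix and $M$ a fixed symmetric matrix. The $L^2$ norm of $\|GMG^\top-(\tr M)\I\|$ is at most $C(\sqrt q\,\|M\|_F+q\|M\|)$.
\end{enumerate}
\end{proposition}

Part (b) is the Hanson--Wright inequality \cite{RV} with a union bound over a $1/4$-net of the sphere.

\begin{proposition}[\cite{FTW}]\label{ftw}
For a GOE matrix of size $r\to\infty$ and $x\ge0$,
\[
\PP\big(r\min_j(\mu_j-\mu_{j+1})>x\big)\to e^{-x^2/16}.
\]
\end{proposition}

We also use the standard reduction to a $q\times q$ matrix (see \cite{BY08}) in the following form. Let $\np$ denote the number of positive eigenvalues. If $B'$ is symmetric, $z$ is real and not an eigenvalue of $B'$, and $\Lambda\succ0$, then
\begin{equation}\label{inertia}
\np\big(B'+\tfrac1nG^\top\Lambda G-z\big)=\np(B'-z)+\np\big(\tfrac1nG(z-B')^{-1}G^\top-\Lambda^{-1}\big).
\end{equation}
Indeed, by taking the two Schur complements, both sides equal $\np$ of the matrix with diagonal blocks $B'-z$, $-\Lambda^{-1}$ and off-diagonal block $G/\sqrt n$.

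\subsection{The noise spectrum}

The factor $n^\theta$ in Proposition~\ref{edge}(b) is too large when $N$ grows slowly. The first lemma removes it.

\begin{lemma}\label{noise}
\begin{enumerate}
\item[(a)] If $N\to\infty$ and $\ell-\ell_*\asymp\eps$, then
\[
g(\phi(\ell))=\frac1\ell+\oP(\eps),\qquad g_2(\phi(\ell))=\frac{1+\oP(1)}{\ell^2\phi'(\ell)} .
\]
\item[(b)] $\sup_{j\ge1}(n/j)^{2/3}(\beta_1-\beta_{j+1})=\OP(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi=1/\ell_*$ and $\psi(w)=\phi(1/w)=1/w+n^{-1}\sum_it_i/(1-t_iw)$. By Assumption~\ref{hyp}, $|w|$ and all $|1-t_iw|$ are bounded below on a disc $\mathcal D$ of fixed radius centered at $\xi$. We have $\psi'(\xi)=0$ and $\psi''(\xi)\asymp1$. After shrinking $\mathcal D$ we can thus write $\psi=b+h^2$, where $h$ is analytic and real on the real axis, with
\[
h(\xi)=0,\qquad-h'(\xi)\asymp1,\qquad|h'(w)/h'(\xi)-1|\le1/2 .
\]
So $h$ is bi-Lipschitz on $\mathcal D$, and $\im h(w)>0$ when $\im w<0$.

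\smallskip\noindent\emph{Step 1.}
Fix $J\ge1$. We claim that, for $\eta_0$ and $C$ depending on $J$,
\begin{equation}\label{l2}
\E|g(z)-m(z)|^2\le C\tau\eta,\qquad\tau=(n\eta^{3/2})^{-1},
\end{equation}
whenever $z=x+\mathrm i\eta$, $0\le x-b\le J\eta$ and $n^{-2/3}\le\eta\le\eta_0$.

Let $\mathcal D'$ be the concentric disc of half the radius, and $\Omega=\{g(z)\in\mathcal D'\}$. For small $\eta_0$, Proposition~\ref{edge}(b) gives $m(z)\in\mathcal D'$ and $\PP(\Omega^c)=O(n^{-M})$ for all $M$. Put $P(w)=w(z-\psi(w))$ and $\Theta=1+|P(g)|/\eta$. On $\Omega$ we have $|h(g)|^2\le|\psi(g)-z|+|z-b|\le C\eta\Theta$. Hence
\begin{equation}\label{onOmega}
|P(g)|+|P'(g)|+|\im(zg)|\le C\sqrt{\eta\Theta}.
\end{equation}
Both $h(g)$ and $h(m)=\sqrt{z-b}$ lie in the upper half-plane, and $\im h(m)\ge\kappa\sqrt\eta$. So, on $\Omega$,
\begin{equation}\label{stab}
|P(g)|=|g|\,|h(g)-h(m)|\,|h(g)+h(m)|\ge\kappa\sqrt\eta\,|g-m| .
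\end{equation}

Write $R=R(z)$ and $u_i=y_i^\top Ry_i$, so that $n^{-1}\sum_iu_i=zg-1$. Gaussian integration by parts in $y_i$ gives
\[
\E\big[(u_i(1-t_ig)-t_ig)F\big]=\frac{t_i}{n}\,\E\big[y_i^\top R^2y_i\,F+(Ry_i)^\top\nabla_{y_i}F\big].
\]
Take $F=\chi(g)\overline{P(g)}/(1-t_ig)$, where $\chi\ge0$ is smooth, supported in $\mathcal D$ and equal to $1$ on $\mathcal D'$. Sum over $i$ and divide by $n$. The left side becomes $\E[\chi(g)|P(g)|^2]$. On the right we use
\[
\nabla_{y_i}g=\frac2nR^2y_i,\qquad\|R\|\le\frac1\eta,\qquad\frac1n\sum_iy_i^\top R\bar Ry_i=\frac{|\im(zg)|}{\eta}.
\]
All terms are bounded by a power of $n$, so $\Omega^c$ is negligible. We obtain
\[
\E\big[1_\Omega|P(g)|^2\big]\le C\,\E\Big[1_\Omega\frac{|\im(zg)|}{n\eta}\Big(|P(g)|+\frac{|P(g)|+|P'(g)|}{n\eta}\Big)\Big]+O(n^{-10}).
\]
By \eqref{onOmega} and $\tau\le1$, this gives $\E[1_\Omega(\Theta-1)^2]\le C\tau(1+\E[1_\Omega\Theta^{3/2}])$. H\"older's inequality yields first $\E[1_\Omega\Theta^2]\le C$, and then $\E[1_\Omega|P(g)|^2]\le C\tau\eta^2$. Now \eqref{l2} follows from \eqref{stab} and $|g-m|\le2/\eta$.

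\smallskip\noindent\emph{Step 2: proof of (a).}
Let $x=\phi(\ell)$, $\eta=\theta\eps^2$ and $z=x+\mathrm i\eta$, with $\theta\in(0,1)$ fixed. Then $g(z)-m(z)=\oP(\eps)$. This follows from \eqref{l2} along subsequences with $\eps\to0$, and from Proposition~\ref{edge}(b) when $\eps$ is bounded below. By \eqref{scales} and Proposition~\ref{edge}(a), $x-\beta_1\ge\kappa\eps^2$ w.h.p. On this event
\[
-\im g(z)/\eta=(1+O(\theta^2))\,g_2(x),\qquad|g(z)-g(x)|\le\eta\,g_2(x).
\]
The same relations hold for $m$, with $g_2(x)$ replaced by $-m'(x)=1/(\ell^2\phi'(\ell))\asymp1/\eps$. Letting $n\to\infty$ and then $\theta\to0$ proves (a).

\smallskip\noindent\emph{Step 3: proof of (b).}
Let $\Gamma(\eta)=-\im g(b+\mathrm i\eta)/\eta=n^{-1}\sum_{j\le n}((\beta_j-b)^2+\eta^2)^{-1}$. Comparing term by term,
\[
\#\{j\le n:|\beta_j-b|<16\eta\}\ge n\eta^2\big(\Gamma(\eta)-2\Gamma(16\eta)\big).
\]
From $h(m)=\sqrt{\mathrm i\eta}$ we get $-\im m(b+\mathrm i\eta)=\sqrt{\eta/2}\,/|h'(\xi)|+O(\eta)$. Let $n^{-2/3}\le\eta\le\eta_1$, with $\eta_1$ a small constant. By \eqref{l2} and Chebyshev's inequality, the count is at least $\kappa n\eta^{3/2}$ outside an event of probability $C\tau$.

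Apply this to all $\eta=2^iAn^{-2/3}\le\eta_1$, $i\ge0$, where $A\ge1$ is fixed. Outside an event of probability $CA^{-3/2}$, we get $b-\beta_j\le CA(j/n)^{2/3}$ for all $j\le\kappa n$. For larger $j$ the same bound holds because $\beta_j\ge0$. Since $\beta_1-b=\OP(n^{-2/3})$, part (b) follows.
\end{proof}

\subsection{Separation of the spike eigenvalues from the noise}

For bounded rank, statements like the next one appear in \cite{BKYY}. Outliers of perturbations of growing rank are located in \cite{Hua,Shm}.

\begin{lemma}\label{sep}
Suppose that $1\le q=o(N)$ and $\ell_q\ge(1+\eps)\ell_*$. Put $z_*=\phi((1+\eps/4)\ell_*)$.
\begin{enumerate}
\item[(a)] W.h.p., $\lambda_q>z_*$ and $\delta_q\ge\kappa\eps^2$.
\item[(b)] If $q=o(N^{1/3})$, then $\lambda_{q+i}=\beta_i+\oP(n^{-2/3})$ for each fixed $i\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X_1^\top X_1=V(X_1X_1^\top)V^\top$, where $V$ is $n\times q$ with orthonormal columns. The matrix $B$ is orthogonally invariant and independent of $X_1$. So the joint law of the $\lambda_j$ and $\beta_j$ is unchanged if we take $V=G^\top(GG^\top)^{-1/2}$, with $G$ standard Gaussian and independent of $(B,X_1X_1^\top)$.

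Since $\sqrt{q/n}=o(\eps)$, Proposition~\ref{conc} gives $X_1X_1^\top\succeq(1-\oP(\eps))\ell_q\I$ and $\|GG^\top\|\le n(1+\oP(\eps))$. Thus, w.h.p.,
\begin{equation}\label{dom}
X^\top X\succeq B+\tfrac{\ell}{n}G^\top G,\qquad\ell=(1+\eps/2)\ell_* .
\end{equation}
By Proposition~\ref{edge}(a) and Lemma~\ref{noise}(a), w.h.p.\ $z_*-\beta_1\ge\kappa\eps^2$ and $\|R(z_*)\|_F^2\le Cn/\eps$. Proposition~\ref{conc}(b) then gives $n^{-1}GR(z_*)G^\top=g(z_*)\I+\OP(\eps\sqrt{q/N})$. Using Lemma~\ref{noise}(a) again, w.h.p.
\begin{equation}\label{pos}
\tfrac1nGR(z_*)G^\top-\ell^{-1}\I\succeq\kappa\eps\,\I .
\end{equation}
Now \eqref{inertia} and \eqref{dom} give $\lambda_q>z_*$. Since $\lambda_{q+1}\le\beta_1$, this proves (a).

For (b), fix $\theta>0$ and put $z=\beta_i-\theta n^{-2/3}$. Let $\Pi$ be the projection on the top $i$ eigenvectors of $B$, and $B'=B-(z_*-z)(\I-\Pi)$. W.h.p.\ $B'\preceq B$, and $B'$ has exactly $i$ eigenvalues above $z$. The matrix $(z-B')^{-1}-R(z_*)$ vanishes on the kernel of $\Pi$ and has norm $\OP(n^{2/3})$. Also $\|G\Pi G^\top\|=\OP(q)$.

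Replacing $R(z_*)$ by $(z-B')^{-1}$ therefore changes the left side of \eqref{pos} by $\OP(qn^{-1/3})=\oP(\eps)$, so it stays positive definite. By \eqref{inertia} and \eqref{dom}, $\lambda_{q+i}>z$ w.h.p. The upper bound is \eqref{weyl}.
\end{proof}

\subsection{Repulsion between the spike eigenvalues}

The next lemma replaces the central limit theorem used in \cite{PY14}. It needs only a one-sided bound on a Hessian, which is why it applies to every arrangement of the spikes. Gap bounds under arbitrary deformations appear in \cite{APS,NTV}, but we need the exact exponent and scale. As in \cite{ESY}, we first bound the local density and then deduce repulsion. The first step is a loop equation in the spirit of \cite{BMP}, with a vector field chosen so that the unknown part of the density has a sign.

\begin{lemma}\label{rep}
Let $q\ge k+1$, $v\in\R$ and $L>0$. Suppose that $x$ has probability density $\varrho(x)=e^{-H(x)}\prod_{i<j}|x_i-x_j|$ on $(v,\infty)^q$. Assume that $H$ is $C^2$, invariant under permutations, and $\nabla^2H\preceq L\,\I$. Let $\mathcal E_d$ be the event that $\min_jx_j\ge v+4L^{-1/2}$ and some $k+1$ coordinates lie in an interval of length $d$. Then
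\[
\PP(\mathcal E_d)\le C_k\,q\,\big(d\sqrt{qL}\big)^D,
\]
where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
The statement is invariant under scaling. We may thus assume $qL=(4a)^{-2}$, where $a\ge1$ depends only on $k$ and is chosen at the end. For $E\in\R$ put
\[
r_j=\frac1{x_j-E-\mathrm i},\qquad S=\sum_jr_j,\qquad U=U(E)=\im S=\sum_j\frac1{1+(x_j-E)^2}.
\]
Note that $\im r_j=|r_j|^2\le1$. Define the cutoff
\[
\chi(x)=\min\big\{1,\big(\sqrt L(\min_jx_j-v)-1\big)_+\big\}.
\]
It vanishes near the boundary of $(v,\infty)^q$ and equals $1$ when $\min_jx_j\ge v+2L^{-1/2}$.

\smallskip\noindent\emph{Step 1: the local density.}
We show that
\begin{equation}\label{wegner}
\E\Big[1_{\chi=1}\sum_je^{aU(x_j)/4}\Big]\le C_aq .
\end{equation}
Consider the bounded smooth vector field
\[
V_j=\im(S\bar r_j)=\sum_l|r_j|^2|r_l|^2(x_j-x_l).
\]
Apply the Hessian bound between $x$ and the point obtained by exchanging $x_j$ and $x_l$. By symmetry, this gives $(x_j-x_l)(\partial_jH-\partial_lH)\le L(x_j-x_l)^2$. Hence
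\[
V\cdot\nabla H\le L\sum_{j<l}|r_j-r_l|^2\le qLU\le U .
\]
Put $S_2=\sum_jr_j^2$. Since $(r_j-r_l)/(x_j-x_l)=-r_jr_l$, we have
\[
\sum_{j<l}\frac{V_j-V_l}{x_j-x_l}=\frac12|S|^2U+\frac12\im(S\bar S_2),\qquad
\dv V=-\sum_j|r_j|^4-\im(S\bar S_2).
\]
As $|S_2|\le U$, it follows that $\dv V+V\cdot\nabla\log\varrho\ge U(\frac12|S|^2-\frac12|S|-2)$. The density $\varrho$ is locally Lipschitz, so integration by parts gives
\begin{equation}\label{loop}
\E\big[FU\big(\tfrac12|S|^2-\tfrac12|S|-2\big)+V\cdot\nabla F\big]\le0
\end{equation}
for Lipschitz $F\ge0$ with compact support. All terms in \eqref{loop} are bounded. By truncation at infinity, it therefore also holds for $F=\chi^2e^{a\chi U}$.

We have $|V_j|\le|S|$, and also $|V_j|=|U\re r_j-|r_j|^2\re S|\le U(1+|S|)$. These bounds give
\[
|V\cdot\nabla U|\le|S|U,\qquad|V\cdot\nabla\chi|\le\sqrt L\,U(1+|S|).
\]
Put $y=\chi|S|$, so that $\chi U\le y$. Since $a\sqrt L\le1/4$,
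\[
|V\cdot\nabla F|\le Ue^{a\chi U}\big(\tfrac14(2+y)(1+y)+ay\big).
\]
Inserting this in \eqref{loop} yields
\[
\E\big[Ue^{a\chi U}\big(\tfrac14y^2-(a+\tfrac54)y-\tfrac52\big)\big]\le0 .
\]
The polynomial in $y$ is at least $1$ beyond some $y_0(a)$. For $y\le y_0(a)$, both the polynomial and $e^{a\chi U}$ are bounded. Hence $\E[Ue^{a\chi U}]\le C_a\E U$.

We integrate over $E$ and use $\int U\,dE=\pi q$. If $|E-x_j|\le1$, then $U(E)\ge U(x_j)/4$. So $\int Ue^{aU}dE\ge\sum_je^{aU(x_j)/4}$, and \eqref{wegner} follows.

\smallskip\noindent\emph{Step 2: dilating a cluster.}
Fix a set $I$ of $k+1$ indices. Write $x_i=\bar x+\rho_I\omega_i$ for $i\in I$, where $\rho_I\ge0$, $\sum\omega_i=0$ and $\sum\omega_i^2=1$. Condition on $\bar x$, $\omega$ and $(x_l)_{l\notin I}$, and suppose that $\bar x$ and these $x_l$ are at least $v+4L^{-1/2}$. Then $\chi=1$ whenever $\rho_I\le2$.

Polar coordinates contribute $\rho^{k-1}$, and the pairs within $I$ contribute $\rho^{k(k+1)/2}$. So the conditional density of $\rho_I$ is proportional to $\rho^{D-1}e^{\Phi(\rho)}$, where
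\[
\Phi(\rho)=\sum_{l\notin I}\sum_{i\in I}\log|\bar x+\rho\omega_i-x_l|-H(x(\rho)).
\]
Put $Z=\sum_{l\notin I}(1+(x_l-\bar x)^2)^{-1}$. We claim that
\begin{equation}\label{dil}
\Phi(\rho)\le\int_1^2\Phi(t)\,dt+A_k(1+Z)\qquad\text{for }\rho\le1,
\end{equation}
with $A_k$ independent of $a$. There are three kinds of terms.
\begin{itemize}
\item By symmetry and $\sum\omega_i=0$, the derivative of $H(x(\rho))$ vanishes at $0$. Its second derivative is at most $L\le1$. So $H(x(t))-H(x(\rho))\le2$ for $\rho\le t\le2$.
\item If $|x_l-\bar x|\ge4$, the linear terms cancel in $\sum_i\log|1+t\omega_i/(\bar x-x_l)|$. This sum is $O((\bar x-x_l)^{-2})$ uniformly for $0\le t\le2$.
\item For the other $l$ we use $\int_1^2\log|u+tw|\,dt\ge\log(|u|+|w|)-C$. This holds for all real $u,w$ by homogeneity and compactness. There are at most $17Z$ such indices.
\end{itemize}
This proves \eqref{dil}. By Jensen's inequality, for $s\le1$,
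\[
\int_0^s\rho^{D-1}e^{\Phi(\rho)}d\rho\le s^De^{A_k(1+Z)}\int_1^2t^{D-1}e^{\Phi(t)}dt .
\]

Take $s=d\sqrt{k+1}$. We may assume $s\le1$, since otherwise the lemma holds trivially for large $C_k$. On $\mathcal E_d$ some $I$ has $\rho_I\le s$. Undoing the conditioning and summing over $I$,
\[
\PP(\mathcal E_d)\le s^D\,\E\Big[1_{\chi=1}\sum_{I:\,\rho_I\le2}e^{A_k(1+Z)}\Big].
\]
If $j\in I$ and $\rho_I\le2$, then $Z\le10U(x_j)$ and all coordinates in $I$ are within distance $4$ of $x_j$. For given $j$ there are at most $(17U(x_j))^k\le e^{17kU(x_j)}$ such sets. We choose $a=4(10A_k+17k)$, and \eqref{wegner} gives $\PP(\mathcal E_d)\le C_kqd^D$. This is the claim, because $qL$ depends only on $k$.
\end{proof}

\subsection{Equal spikes and the GOE}

The converse needs a version of the limit law of \cite{BY08} for growing multiplicities, with an error smaller than $n^{-2/3}$. We obtain it by a Brownian embedding, a device used for central limit theorems in \cite{EMZ}.

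\begin{lemma}\label{goe}
In the setting of Theorem~\ref{rate}, on a suitable probability space, there are independent GOE matrices $W_a$ of sizes $n_a$ and random numbers
\[
z_a=\phi(\ell_{(a)})+\oP(\eps^2),\qquad s_a=(1+\oP(1))\,\ell_{(a)}\sqrt{\phi'(\ell_{(a)})/n},
\]
such that
\[
\max_{j\le n_a}\big|\lambda_{n_1+\dots+n_{a-1}+j}-z_a-s_a\mu_j(W_a)\big|=\OP\Big(\frac q{n\eps}\Big)=\oP(n^{-2/3}).
\]
\end{lemma}

\begin{proof}
Here $X^\top X=B+n^{-1}G^\top\Lambda G$, where $\Lambda=\mathrm{diag}(\ell_1,\dots,\ell_q)$ and $G$ is standard Gaussian and independent of $B$. Let $z_a>\beta_1$ solve $g(z_a)=1/\ell_{(a)}$. Put $R=R(z_a)$, $g_2=g_2(z_a)$ and $s_a=1/\|R\|_F=(ng_2)^{-1/2}$. The asymptotics of $z_a$ and $s_a$ follow from Lemma~\ref{noise}(a), applied at $\ell_{(a)}\pm\theta\eps$ for small $\theta$, and from monotonicity. With $\zeta=\sqrt{q/N}\to0$, we have
\[
\|R\|=\OP(\eps^{-2}),\qquad\sqrt q\,\|R\|/\|R\|_F=\OP(\zeta).
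\]

\smallskip\noindent\emph{Step 1: construction of $W_a$.}
Condition on $B$. Let $G_a$ be the $n_a$ rows of $G$ belonging to $\ell_{(a)}$. Realize $G_a=\Gamma_1$ for a matrix Brownian motion $\Gamma_t$, independently for different $a$. Put $C_t=(\Gamma_tR^2\Gamma_t^\top)^{1/2}$. The matrix $R\Gamma_t^\top C_t^{-1}$ has orthonormal columns. By L\'evy's theorem, $dH_t=d\Gamma_t\,R\Gamma_t^\top C_t^{-1}$ defines a standard $n_a\times n_a$ Brownian motion. It\^o's formula gives
\[
G_aRG_a^\top=(\tr R)\I+\|R\|_FW_a+\Delta+\Delta^\top,
\]
where
\[
W_a=\int_0^1\sqrt t\,(dH_t+dH_t^\top),\qquad\Delta=\int_0^1dH_t\,\big(C_t-\sqrt t\,\|R\|_F\I\big).
\]
The $W_a$ are independent GOE matrices.

Apply Proposition~\ref{conc}(b) to $R^2$, and use $|x-x'|\le|x^2-x'^2|/x'$ for $x\ge0$, $x'>0$. This gives
\[
\Upsilon:=\int_0^1\big\|C_t-\sqrt t\,\|R\|_F\I\big\|^2dt=\OP(q\|R\|^2).
\]
For unit vectors $u,u'$, the martingale $u^\top\Delta u'$ has quadratic variation at most $\Upsilon$. Hence $\PP(|u^\top\Delta u'|>4\sqrt{qy},\ \Upsilon\le y)\le2e^{-8q}$ for every $y>0$. A union bound over two $1/4$-nets, each of size at most $9^q$, gives $\|\Delta\|=\OP(q\|R\|)$. Therefore
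\begin{equation}\label{block}
\tfrac1nG_aRG_a^\top-\ell_{(a)}^{-1}\I=g_2s_aW_a+\OP(\eps\zeta^2).
\end{equation}

\smallskip\noindent\emph{Step 2: location of the eigenvalues.}
Put $M(z)=n^{-1}GR(z)G^\top-\Lambda^{-1}$ and $w=s_a(\|W_a\|+\sqrt q)=\OP(\eps^2\zeta)$. The following estimates are uniform for real $z$ with $|z-z_a|\le w$. W.h.p.\ all such $z$ exceed $\beta_1$.

We have $R(z)=R-(z-z_a)R(z)R$, and $R(z)R$ lies between $(1\pm\OP(\zeta))R^2$ as a quadratic form. By Proposition~\ref{conc}(b), $n^{-1}GR^2G^\top=g_2(\I+\OP(\zeta))$. Thus
\[
M(z)=M(z_a)-(z-z_a)g_2\I+\OP(\eps\zeta^2)=\ell_{(a)}^{-1}\I-\Lambda^{-1}+\OP(\eps\zeta).
\]
Split $M(z)$ into the block of group $a$ and the complementary block. W.h.p.\ the latter has $n_1+\dots+n_{a-1}$ positive eigenvalues, and its inverse is $\OP(1/\eps)$. The off-diagonal block is $\OP(\eps\zeta)$. By \eqref{block}, the Schur complement on group $a$ equals
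\[
g_2\big(s_aW_a-(z-z_a)\I+\OP(\eps^2\zeta^2)\big).
\]
By \eqref{inertia}, the number of $\lambda_j$ above $z$ is $n_1+\dots+n_{a-1}$ plus the number of positive eigenvalues of this matrix. Since $\eps^2\zeta^2=q/(n\eps)=\oP(s_a\sqrt q)$, the lemma follows from Weyl's inequality.
\end{proof}

\begin{lemma}\label{cluster}
For a GOE matrix $W$ of size $r\ge k+1$, let $\pi=\PP(\min_j(\mu_j-\mu_{j+k})\le s)$. If $sr^{\gamma_k}$ is bounded away from zero, so is $\pi$. If $sr^{\gamma_k}\to\infty$, then $\pi\to1$.
\end{lemma}

\begin{proof}
Form $r'=\lfloor r/(k+1)\rfloor$ disjoint blocks of $k+1$ consecutive eigenvalues. Write each block as $\bar\mu+\rho\omega$, as in Lemma~\ref{rep}. Given $\bar\mu$, $\omega$ and the other eigenvalues, the radius $\rho$ ranges over an interval $(0,\rho_{\max})$. Its density there is proportional to $\rho^{D-1}e^{\Phi(\rho)}$, with
\[
\Phi(\rho)=-\rho^2/4+\sum_{i,l}\log|\bar\mu+\rho\omega_i-\mu_l|,
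\]
where $i$ runs over the block and $l$ over the other indices. On this interval $\Phi$ is concave and $\Phi'(0)=0$, so $\Phi$ is nonincreasing. Hence, conditionally,
\begin{equation}\label{contract}
\PP(\rho\le s/2)\ge\Big(\frac s{2\eta}\Big)^D\PP(\rho\le\eta)\qquad\text{for }\eta\ge s/2 .
\end{equation}

Let $J\ge1$ and $\eta=J/\sqrt r$. Let $\mathcal G$ be the event that at least half of the blocks have radius at most $\eta$. The sum of the radii is at most $C\|W\|$, and $\E\|W\|\le C\sqrt r$. Markov's inequality gives $\PP(\mathcal G^c)\le C/J$.

Let $Y$ be the number of blocks of radius at most $s/2$, so that $\PP(Y\ge1)\le\pi$. If $\eta<s/2$, then $1-\pi\le C/J$. Otherwise, apply \eqref{contract} to each block, on the event that no other block has radius at most $s/2$. Summing over the blocks,
\[
\pi\ge\PP(Y=1)\ge\frac{r'}2\Big(\frac s{2\eta}\Big)^D\PP(\{Y=0\}\cap\mathcal G).
\]
In both cases $1-\pi\le C/J+C\big(J/(sr^{\gamma_k})\big)^D\pi$. Both claims follow by taking $J$ large.
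\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{main}: sufficiency]
The two conditions in \eqref{new} imply $Q_n^{6\gamma_k}=o(N)$. As $6\gamma_k>3$, we get $N\to\infty$ and $q=o(N^{1/3})$. Also $d_n=o(\eps^2N^{-1/2})$. We have $\hat q_n^{(k)}=q$ as soon as
\[
\lambda_{q+1}-\lambda_{q+k+1}<d_n,\qquad\delta_q\ge d_n,\qquad\min_{j\le q-k}(\lambda_j-\lambda_{j+k})>kd_n .
\]
The second requirement is void if $q=0$, and the third if $q\le k$. We show that each holds w.h.p.

\smallskip\noindent\emph{Gaps of index $j>q$.}
By Lemma~\ref{sep}(b) and Proposition~\ref{edge}(a), $\lambda_{q+1}-\lambda_{q+k+1}=\OP(n^{-2/3})=\oP(d_n)$. For $q=0$ the proposition alone is enough.

\smallskip\noindent\emph{The gap of index $j=q$.}
By Lemma~\ref{sep}(a), $\delta_q\ge\kappa\eps^2\ge d_n$ w.h.p.

\smallskip\noindent\emph{Gaps of index $j<q$.}
The noise covariance dominates $\I$. So we may write $X=M+n^{-1/2}Z$, where $Z$ is a $p\times n$ standard Gaussian matrix independent of $M$. Given $M$, the singular values $x_j=\sqrt{\lambda_j}$, $j\le\min(n,p)$, have density proportional to
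\[
\prod_{i<j}|x_i^2-x_j^2|\;\prod_jx_j^{|n-p|}e^{-nx_j^2/2}\;\mathcal J(x),\qquad
\mathcal J(x)=\iint e^{\,n\tr(M^\top O_1\mathrm{diag}(x)O_2)}\,dO_1\,dO_2 .
\]
Here $\mathrm{diag}(x)$ is $p\times n$, and $O_1,O_2$ are Haar orthogonal matrices. For every $M$, the function $\log\mathcal J$ is smooth and invariant under permutations. It is convex by H\"older's inequality.

Let $v=\phi((1+\eps/8)\ell_*)^{1/2}\ge1$. Condition on $M$ and on $(x_l)_{l>q}$, with $x_{q+1}<v$, and then on the event $x_q>v$. Listed in random order, $x_1,\dots,x_q$ have a density of the form in Lemma~\ref{rep}. Up to a constant,
\[
H=\frac n2\sum_{j\le q}x_j^2-\log\mathcal J-\sum_{i<j\le q}\log(x_i+x_j)-|n-p|\sum_{j\le q}\log x_j-\sum_{j\le q<l}\log(x_j^2-x_l^2).
\]
Dropping the concave term $-\log\mathcal J$, we find on $(v,\infty)^q$
\[
\nabla^2H\preceq\Big(n+\max(n,p)+\sum_{l>q}(v-x_l)^{-2}\Big)\I .
\]
By \eqref{weyl}, Proposition~\ref{edge}(a) and Lemma~\ref{noise}(a), w.h.p.\ $x_{q+1}<v$ and
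\[
\sum_{l>q}(v-x_l)^{-2}\le4v^2n\,g_2(v^2)\le Cn/\eps .
\]
So, for all values of $(x_l)_{l>q}$ outside a set of probability $o(1)$, Lemma~\ref{rep} applies with $L=Cn/\eps$.

By Lemma~\ref{sep}(a), $x_q\ge v+\kappa\eps^2$ w.h.p. This exceeds $v+4L^{-1/2}$ for large $n$, because $L^{-1/2}\asymp\eps^2N^{-1/2}$. On the same event, $\lambda_j-\lambda_{j+k}\ge x_j-x_{j+k}$ for $j\le q-k$. Therefore
\[
\PP\Big(\min_{j\le q-k}(\lambda_j-\lambda_{j+k})\le kd_n\Big)\le Cq\big(d_n\sqrt{qn/\eps}\big)^D+o(1)=C\big(d_n\sqrt{n/\eps}\;q^{\gamma_k}\big)^D+o(1),
\]
which tends to zero by \eqref{new}.

\smallskip\noindent\emph{Conclusion.}
Along every sequence of models in the class, $\PP(\hat q_n^{(k)}=q)\to1$. This is the uniform statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
(i) Take a group $a$ of largest multiplicity, so that $n_a\ge\max(k+1,q/K)$. By Lemma~\ref{goe}, w.h.p.\ $s_a\le C_1\sqrt{\eps/n}$ for a constant $C_1$, and the approximation error is less than $d_n/4$. Put $s=d_n\sqrt{n/\eps}/(2C_1)$. If $k+1$ consecutive eigenvalues of $W_a$ lie in an interval of length $s$, then $k$ consecutive gaps among $\delta_1,\dots,\delta_{q-1}$ are below $d_n$. In that case $\hat q_n^{(k)}<q$. Lemma~\ref{cluster} gives both claims.

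(ii) By \eqref{scales}, the exponent in the formula is of order $nd_n^2q^2/\eps$. We argue along subsequences. If this quantity tends to infinity, both sides tend to zero by (i). Otherwise we may assume that each $n_a$ is constant or tends to infinity, and that
\[
n_ad_n\sqrt n\big/\big(\ell_{(a)}\sqrt{\phi'(\ell_{(a)})}\big)\to w_a\in[0,\infty)\qquad\text{for each }a .
\]
Since $q\to\infty$, we then have $d_n=o(\sqrt{\eps/n})=o(\eps^2)$. By Lemmas~\ref{sep} and~\ref{goe}, w.h.p.\ $\delta_{q+1}<d_n$, while $\delta_q$ and the gaps between different groups exceed $d_n$.

Up to an event of probability $o(1)$, the estimator is thus correct exactly when
\[
n_a\min_j\big(\mu_j(W_a)-\mu_{j+1}(W_a)\big)\ge w_a+\oP(1)\qquad\text{for every }a .
\]
If $n_a$ is constant, then $w_a=0$ and the condition holds w.h.p. If $n_a\to\infty$, its probability tends to $e^{-w_a^2/16}$ by Proposition~\ref{ftw}. The formula follows from the independence of the $W_a$ and the continuity of the limit laws.
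\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}: necessity]
All models in this proof are Gaussian with white noise.

\smallskip\noindent\emph{The first condition.}
Suppose that $n^{2/3}d_n$ is bounded along a subsequence, and take $q=0$. The estimator is wrong if $\beta_1-\beta_2\ge d_n$. By Proposition~\ref{edge}(a), it suffices to show that $\PP(\mathfrak a_1-\mathfrak a_2>t)>0$ for every $t$. The point $\mathfrak a_2$ has a rescaled Tracy--Widom law of order $4$ \cite{FR}. The tail estimates of \cite{RRV} give, as $x\to\infty$,
\[
-\log\PP(\mathfrak a_1>x)\sim\tfrac23x^{3/2},\qquad-\log\PP(\mathfrak a_2>x)\sim\tfrac43x^{3/2}.
\]
These are incompatible with $\mathfrak a_1\le\mathfrak a_2+t$ almost surely.

\smallskip\noindent\emph{The second condition.}
Suppose now that $\omega_n=n^{2/3}d_n\to\infty$, and that $d_n\sqrt{n/\eps}\,Q_n^{\gamma_k}\ge\kappa_0>0$ along a subsequence. Put
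\[
\eps'=\max\{\eps,\min(1,\omega_nn^{-1/3})\},\qquad N'=n\eps'^3,\qquad u_n=d_n\sqrt{n/\eps'}=\omega_nN'^{-1/6}.
\]
Then $N'\to\infty$. If $\eps'>\eps$, then $N'\le\omega_n^3$, and so $u_n\ge\sqrt{\omega_n}$. In every case, $u_nQ_n^{\gamma_k}\ge\kappa_0$ for large $n$ in the subsequence.

Let $q$ be the least integer with $q\ge k+1$ and $u_nq^{\gamma_k}\ge\kappa_0$. Then $q\le Q_n$ and
\[
q\le k+2+(\kappa_0/u_n)^{1/\gamma_k}=O\big(N'^{1/(6\gamma_k)}\big)=o(N'^{1/3}).
\]
The model with $q$ spikes equal to $(1+\eps')\ell_*$ belongs to $\mathcal P_n(Q_n,\eps)$. By Theorem~\ref{rate}(i), its misestimation probability stays bounded away from zero along the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{last}]
The hypotheses imply $Q_n=o(N)$. If $q\ge1$, Lemma~\ref{sep}(a) gives $\delta_q\ge\kappa\eps^2\ge q^{2/3}d_n$ w.h.p. For $j>q$, \eqref{weyl} gives $\delta_j\le\lambda_{q+1}-\lambda_{j+1}\le\beta_1-\beta_{j+1}$. By Lemma~\ref{noise}(b),
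\[
\sup_{j>q}j^{-2/3}\delta_j=\OP(n^{-2/3})=\oP(d_n).
\]
Hence $\tilde q_n=q$ w.h.p., along every sequence of models in the class.
\end{proof}

\end{document}
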